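# Exact inference for reaction networks on infinite spaces can be arbitrarily hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian inference for reaction networks on countably infinite spaces can be carried out by debiasing finite truncations of the state space. This is efficient when the truncation error decays quickly, and experiments have suggested that it does so even for unbounded rates. In this work, we show that neither this approach nor any other is efficient for all non-explosive networks. We construct a single mass-action network, with at most two reactants and three products per reaction, that can run an arbitrarily long computation in bounded time and then return to a fixed state, whatever its rate constants. For every computable time bound, there is an initial state from which the chain is non-explosive, yet the likelihood of one observation cannot be computed within that bound. In particular, the likelihood may have no unbiased estimator with finite variance and finite expected cost, and posterior means are just as hard. From another initial state, the likelihood is not computable at all. We further show that non-explosivity is undecidable. With two products instead of three, the truncation error always decays exponentially.

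## 1 Introduction

Reaction networks are Continuous-Time Markov Chains (CTMCs) that track the counts of finitely many interacting species. They are standard models in epidemiology, ecology and biochemistry. As an example, in a predator-prey model the reaction $R+Y\to 2R+Y$ creates a predator at a rate proportional to the number of predator-prey pairs. Counts usually have no upper bound, so the state space is infinite and the rates are unbounded.

Our interest lies in inferring the rate constants from observations at discrete times. The likelihood is a product of transition probabilities, each of which is an increasing limit of entries of finite matrix exponentials. Georgoulas et al. (2017) debiased this sequence to obtain a pseudo-marginal sampler. Biron-Lattes, Bouchard-Côté and Campbell (2021) made the approach much more efficient and tied its variance to the truncation error. They proved that this error decays superexponentially for bounded rates. They observed the same decay in the Schlögl model, whose rates are unbounded, and suggested that fast convergence is robust.

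This leaves a basic question. Non-explosivity is enough for these methods to be valid; is it also enough for some exact method to have finite variance and finite expected cost? One may also ask whether non-explosivity itself can be verified.

We show that both answers are negative, already for one bimolecular network. Its truncation error can decay more slowly than any given computable sequence. Moreover, the obstruction lies in the likelihood itself, so it applies to every algorithm, including those tailored to the particular network and observation. Nor does it depend on special parameter values: the hardness holds simultaneously at all rational rate constants and all rational observation intervals.

Crucial to these results is a way of computing arbitrarily fast with bimolecular reactions. Networks are known to simulate register machines (Soloveichik et al., 2008). However, two given molecules collide at a constant rate, so a controller that reads its registers by direct contact needs unbounded time for a long computation. We replace contact by an exchange of short-lived messengers. The exchange is driven by a *clock*, a family of species that grow as different powers of a common quantity. The separation of time scales therefore comes from the counts, and no tuning of the rate constants is needed.

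The remainder of the paper is organized as follows. Section 2 reviews transition functions, debiasing and the notion of cost that we use. Section 3.1 states the main results, and Sections 3.2–3.6 build the network. Section 4 discusses related work, and Section 5 concludes with limitations and open questions.

## 2 Background

### 2.1 Reaction networks and transition functions

A state $x\in\mathbb Z_+^{n_s}$ lists the count of each species, and $\|x\|$ is the total count. Each reaction has a rate constant $\theta_j>0$. Under mass-action kinetics, it fires at rate $\theta_j$ times the number of ordered choices of its reactants. For reactants $A$, $A+B$ and $2A$, the rates are $\theta_jx_A$, $\theta_jx_Ax_B$ and $\theta_jx_A(x_A-1)$. We call $\theta$ rational if all its entries are.

Let $X(t)$ be the resulting chain. It *explodes* if it makes infinitely many jumps in finite time, after which it is in no state. It is *non-explosive from $x$* if this has probability zero when $X(0)=x$. The likelihood of observing $y$ at time $t$ is
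$$M(t;\theta)_{x,y}:=\mathbb P_x(X(t)=y).$$

### 2.2 Truncation and debiasing

Let $\mathscr X_r:=\{z:\|z\|\le r\}$. The sets used by Biron-Lattes et al. (2021) lie between two sets of this form whose indices differ from $r$ by constants. Let $M_r(t)_{x,y}$ be the probability that $X(t)=y$ and the chain has not left $\mathscr X_r$. Let $e_r$ be the probability that it has left by time $t$. Both are obtained from a finite matrix exponential, and
$$M_r(t)_{x,y}\le M(t)_{x,y}\le M_r(t)_{x,y}+e_r.\tag{1}$$
The lower bound always increases to $M(t)_{x,y}$, and $e_r\to0$ if the chain is non-explosive from $x$.

Dropping the arguments, the offset single-term estimator of Biron-Lattes et al. (2021) is
$$M_\omega+\frac{M_{\omega+N+1}-M_{\omega+N}}{\pi(N)},$$
where $N$ has probability mass function $\pi$. It is non-negative and unbiased, so it can replace the likelihood in a pseudo-marginal sampler (Andrieu and Roberts, 2009). If its variance is finite, the Cauchy–Schwarz inequality gives a constant $c>0$ with
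$$\mathbb P(N\ge r)\ge c\,(M-M_{\omega+r})^2\quad\text{for all }r.\tag{2}$$

### 2.3 The cost of computing a likelihood

Let $T:\mathbb N\to\mathbb N$. We call a real number $\alpha$ *$T$-computable* if there is a randomized Turing machine that, for every large enough input $n$, outputs within $T(n)$ steps a rational within $2^{-n}$ of $\alpha$ with probability at least $2/3$. The machine may be designed for this one number.

We use three standard facts.

- By Kleene's recursion theorem, a Turing machine may use its own index (Soare, 1987).
- The set of Turing machines with infinite domain is complete for $\Pi_2$, the class of problems of the form $\forall\exists$ followed by a decidable predicate (Soare, 1987).
- Every primitive recursive function is computed by a program of nested bounded loops (Meyer and Ritchie, 1967).

## 3 Hardness of inference in countably infinite state spaces

### 3.1 Main results

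Our main result concerns one fixed network (all proofs in Appendix B).

**Theorem 1.** *There is a mass-action network, with at most two reactants and three products per reaction, that has the following properties. Let $x_p$ consist of one molecule of a species $I$ and $p$ molecules of a species $P$. Let $y$ consist of one molecule of a species $K$.*

*(a) For every computable sequence of rationals $\epsilon_r\downarrow0$, there is a $p$ such that, for all $\theta$ and $t>0$, the chain is non-explosive from $x_p$ and*
$$M(t;\theta)_{x_p,y}-M_r(t;\theta)_{x_p,y}\ge\epsilon_r\quad\text{for all large }r.$$

*(b) For every computable $T$, there is a $p$ such that the chain is non-explosive from $x_p$ for all $\theta$, and $M(t;\theta)_{x_p,y}$ is not $T$-computable for any rational $\theta$ and rational $t>0$.*

*(c) There is a $p$ such that, for all rational $\theta$ and rational $t>0$, the number $M(t;\theta)_{x_p,y}$ is Turing equivalent to the halting problem.*

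*(d) For every rational $\theta$, the set of $p$ such that the chain is non-explosive from $x_p$ is $\Pi_2$-complete.*

Part (a) and (2) show that finite variance can force arbitrarily heavy tails on the truncation level $N$. Part (b) cannot be strengthened to non-computability, because (1) computes the likelihood of any non-explosive chain. For the same reason, the chain in (c) is explosive. Part (d) implies that no system of finite, checkable certificates can cover all non-explosive cases, or all explosive ones.

We now translate part (b) into statistical terms. An *estimator with finite expected cost* is a random variable whose first $n$ binary digits can be generated in expected time $O(2^n)$. This includes every randomized algorithm that outputs a rational in finite expected time.

**Corollary 2.** *For every computable $T$, there is a $p$ such that the chain is non-explosive from $x_p$ for all $\theta$, and the following hold for all rational $\theta$ and rational $t>0$.*

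*(i) No unbiased estimator of $M(t;\theta)_{x_p,y}$ has both finite variance and finite expected cost, even if negative values are allowed. No algorithm samples $X(t)$ exactly in finite expected time.*

*(ii) Replace the rate constants of the two reactions in (3) below by $\lambda$ and $1-\lambda$, and put a uniform prior on $\lambda\in(0,1)$. The posterior mean of $\lambda$, given $X(0)=x_p$ and $X(t)=y$, is not $T$-computable.*

With $T(n)=2^{n^2}$, part (ii) rules out every Monte Carlo method that reaches root mean squared error $\epsilon$ at expected cost polynomial in $1/\epsilon$, whether or not it estimates the likelihood.

The following elementary fact shows that neither "two reactants" nor "three products" can be lowered.

**Proposition 3.** *Suppose that no reaction with two or more reactants increases the total count. Then, for all $x$, $\theta$ and $t$, there are $c,C>0$ such that $e_r\le Ce^{-cr}$.*

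In this case a geometric $N$ with a small enough success probability gives finite variance. Since $|\mathscr X_r|$ is polynomial in $r$, it also gives finite expected cost.

### 3.2 A register machine that restarts

The network simulates a register machine with five kinds of instruction:

- add one unit to a register;
- move one unit from a register $R$ to a register $R'$, or branch elsewhere if $R$ is empty;
- toss a coin;
- halt and accept;
- halt and reject.

The machine works in *rounds*, and consults the Turing machine with index $p$ to decide when to halt. We let Turing machines issue *orders* of the form $(\mathrm{accept},n)$ or $(\mathrm{reject},n)$ with $n\ge1$, at most one per step. In round $k$, the register machine determines whether Turing machine $p$ issues an order at its $k$-th step. If so, it tosses the coin $n$ times and obeys the order if all tosses are heads. In every other case it proceeds to round $k+1$.

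Appendix A gives a fixed program of this kind with three further properties.

- **(P1)** The number $p$ is held in a pair of registers $P,P'$, and the round number in a pair $J,J'$. Units in a pair are only ever moved to the other register of that pair. The only addition to either pair is instruction 1, which adds a unit to $J$ and thereby begins a round.
- **(P2)** Started at any instruction with any register contents, the program reaches instruction 1 or halts in finitely many steps.
- **(P3)** If the pairs hold $p$ and $k$ units just after instruction 1, the program carries out round $k$ as described, whatever the other registers contain.

These properties confine each simulation error to the round in which it occurs.

### 3.3 Designing the clock

Each register is a species. Each instruction $i$ has a *waiting* species $W_i$ and an *active* species $S_i$. While the machine runs, exactly one molecule of these species is present, and we call it the *leader*. The initial molecule $I$ either starts the machine or bypasses it:
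$$I\to W_1+Z_2,\qquad I\to K.\tag{3}$$
The clock consists of species $Z_1,\dots,Z_{16}$ and the reactions
$$Z_2+B\to Z_2+B+Z_1,\qquad Z_2+Z_i\to Z_2+Z_i+Z_{i+1},\tag{4}$$
for every leader species $B$ and every $1\le i\le15$.

While the machine runs, define *clock time* $s$ by $\mathrm ds=Z_2\,\mathrm dt$. This divides every rate by $Z_2$. In clock time, $Z_1$ is produced at a rate bounded above and below, and $Z_{i+1}$ at a rate essentially proportional to $Z_i$. We therefore expect $Z_i\asymp s^i$ for any rate constants.

This has two consequences. A reaction catalyzed by $Z_{a+2}$ has clock rate of order $s^a$. Also, all of clock time fits into a finite amount $\int\mathrm ds/Z_2$ of real time.

### 3.4 Avoiding slow collisions

A *step* begins whenever one of the reactions $W_i+Z_2\to S_i+Z_2$ fires, and lasts until the next step begins or the machine halts.

An addition to $R$ followed by instruction $j$ is the reaction $S_i+Z_2\to W_j+Z_2+R$. The coin is a pair of reactions $S_i+Z_2\to W_j+Z_2$ and $S_i+Z_2\to W_{j'}+Z_2$. Both have the same reactants, so the tosses are i.i.d., with a probability of heads $\rho\in(0,1)$ that is a rational function of $\theta$.

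Moves are harder, because the leader meets a given register molecule at a clock rate of only $s^{-2}$. Suppose that instruction $i$ moves a unit from $R$ to $R'$ and continues at $j$, or continues at $j'$ if $R$ is empty. It is implemented by the following reactions. The last column gives the order of the clock rate, per molecule or pair of molecules outside the clock.

| Reaction | Meaning | Rate |
|---|---|---|
| $S_i+Z_{12}\to S_i+Z_{12}+U_i$ | the leader emits a probe | $s^{10}$ |
| $U_i+Z_8\to Z_8$ | a probe is lost | $s^{6}$ |
| $U_i+R\to F_i$ | a probe captures a unit | $s^{-2}$ |
| $F_i+Z_{16}\to F_i+Z_{16}+G_i$ | the unit emits a receipt | $s^{14}$ |
| $G_i+Z_8\to Z_8$ | a receipt is lost | $s^{6}$ |
| $G_i+S_i\to W_j$ | a receipt reaches the leader | $s^{-2}$ |
| $F_i+Z_5\to R'+Z_5$ | the unit is delivered | $s^{3}$ |
| $S_i+Z_2\to W_{j'}+Z_2$ | the leader times out | $1$ |

The probes find a unit long before the timeout. The receipts then stop the leader long before a second unit is found.

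We call the molecules $U_i,F_i,G_i$ *debris*. A step that does not halt *fails* if the next step begins with debris, or if it begins without debris itself and the next step does not begin in a configuration prescribed by the instruction. If captured units are counted with their pair of registers, (P1) shows that the totals $p$ and $k$ are preserved even by failed steps.

It is convenient to allow the clock a head start. For $u\in\mathbb Z_+$, let $\mathbb P^u$ be the law of the chain started at clock time $u$ with leader $W_1$, $p$ molecules of $P$, $Z_2=u^2+1$, $Z_i=u^i$ for $i\ne2$, and nothing else. The first reaction in (3) leads to the case $u=0$. From now on, $c$ and $C$ denote positive constants that depend only on $p$, $\theta$ and $t$.

**Proposition 4.** *Under $\mathbb P^u$, the running machine makes finitely many jumps in every bounded interval of clock time. There are constants $c_0,C_0>0$ with the following property. Call the state at clock time $s$ regular if $c_0s^i\le Z_i\le C_0s^i$ for all $i$, there are at most $C_0s$ register units (captured or not), and there are at most $C_0s^{18}$ molecules of debris. Then, for $v\ge\max(u,1)$,*
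$$\mathbb P^u(\text{the running machine is irregular at some clock time }s\ge v)\le Ce^{-cv}.$$

**Proposition 5.** *For $v\ge\max(u,1)$,*
$$\mathbb P^u(\text{some step beginning at a clock time }s\ge v\text{ fails})\le C/v.$$

### 3.5 Returning to a fixed state

A likelihood refers to a complete state, so an accepting computation must erase itself. It must do so in bounded real time, however large the counts have become.

Rejection is the reaction $S_i+Z_2\to Z_2$, after which $K$ can never appear. Acceptance is $S_i+Z_2\to H+Z_2$. The remaining reactions are
$$H+Z_3\to H+Z_3+D,\qquad D+Z_2\to D,\qquad H\to K,$$
$$K+B\to2K,\qquad 2K\to K,\tag{5}$$
where $B$ ranges over the registers, the $Z_i$ and $D$. First $D$ stops the clock, and then $K$ consumes everything else. The state $y$ is absorbing. This completes the network.

**Proposition 6.** *The chain does not explode after the machine halts or is bypassed. Moreover, there are $c,s_1>0$ such that, if the machine accepts at a clock time $s\ge s_1$ in a regular state without debris, then the chain reaches $y$ within real time $t/2$ with conditional probability at least $c$.*

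### 3.6 From orders to likelihoods

Let $d_k:=\rho^n$ if Turing machine $p$ issues an order with parameter $n$ at step $k$, and let $d_k:=0$ otherwise. An *ideal run* is a run of the register machine without failures. On reaching round $k$, it halts in that round with probability $d_k$.

Let $a_k$ be the probability that an ideal run started at round 1 accepts in some round $\ge k$. Let $b_k$ be the probability that an ideal run started at round $k$ accepts. For the network itself, write
$$\alpha:=M(t;\theta)_{x_p,y},\qquad A_k:=\mathbb P_{x_p}(X(t)=y\text{ and round }k\text{ never begins}),$$
so that $A_k\uparrow\alpha$.

**Proposition 7.** *For all $p$, $\theta$ and $t>0$:*

*(i) The chain is non-explosive from $x_p$ if and only if $\sum_kd_k=\infty$.*

*(ii) A single algorithm computes $A_k$ to any precision, given $p$, $k$ and rational $\theta,t$.*

*(iii) There is a constant $C$ such that, for all $k$,*
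$$\exp(-Ca_k^{-17})\le\alpha-A_k\le C/k+b_k,$$
*where the left side is zero if $a_k=0$.*

The point of (iii) is that the lower bound depends on $k$ only through $a_k$. An order changes the likelihood by an amount that is bounded below no matter how late it is issued. A Turing machine can therefore take as long as it needs to learn what an algorithm predicts for $\alpha$, and still make that prediction false.

## 4 Related work

Truncations with the error bound (1) underlie the finite state projection of Munsky and Khammash (2006); see also Kuntz et al. (2019). Georgoulas et al. (2017), Sherlock and Golightly (2020) and Biron-Lattes et al. (2021) use truncations for exact inference. Sufficient conditions for non-explosivity include drift conditions (Gupta et al., 2014) and complex balance (Anderson et al., 2018). Theorem 1(d) shows that no effective list of such conditions can be complete.

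The closest work concerns computation by networks, and we borrow three ideas from it. The leader and the zero test by timeout appear in Soloveichik et al. (2008). Angluin et al. (2008) speed up a leader by relaying its signals through a large population. Cummings et al. (2016) restart a simulation so that its errors are finite in number. In these constructions a longer computation needs a longer time horizon. Likewise, the lower bounds of Soloveichik (2009) for predicting a network are in terms of the horizon and a bound on the concentrations. Here the network, horizon, initial state and final state are all fixed, and the rate constants are arbitrary.

Undecidability is known for the stability of constrained random walks (Gamarnik, 2002) and for blow-up of polynomial differential equations (Graça et al., 2008). Ackerman et al. (2019) construct computable joint distributions with non-computable conditionals. These results do not concern transition probabilities of mass-action chains. By contrast with Theorem 1(c), whether $M(t)_{x,y}$ is positive is decidable, since this is Petri net reachability (Mayr, 1984).

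Finally, Jacob and Thiery (2015) rule out non-negative unbiased estimators when the input is a black box. Corollary 2 gives the algorithm the whole model and allows signed estimates.

## 5 Conclusions

In this work we have shown that non-explosivity gives no control over the cost of exact inference, even for bimolecular mass-action networks, and that it cannot in general be verified. Efficiency guarantees must therefore use further structure, such as the condition in Proposition 3.

Our network is large and artificial, and the results do not suggest that the usual small models are hard. It would be interesting to know how few species suffice. In addition, our chains are non-explosive on the states reachable from the observed initial state, which is all that the likelihood depends on. We have not shown that the same hardness occurs for a network that is non-explosive from every state of $\mathbb Z_+^{n_s}$.

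## Appendix A: Implementation details

Besides $P,P',J,J'$, the program uses finitely many work registers and a trash register that is never read. A decrement is a move to the trash. One round consists of the following operations.

1. Add a unit to $J$.
2. Empty $P'$ into $P$, $J'$ into $J$, and every work register into the trash.
3. While $P$ is non-empty, move a unit to $P'$ and add a unit to a first work register. Do the same with $J$, $J'$ and a second work register.
4. From these copies of $p$ and $k$, compute the order, if any, that Turing machine $p$ issues at step $k$.
5. If there is no order, go to 1. Otherwise toss the coin $n$ times, always with the same instruction. Go to 1 at the first tail, and obey the order if there is none.

The function in operation 4 is primitive recursive, so it is computed by nested bounded loops on work registers. Each bounded loop first copies its bound into a private counter.

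Every loop within a round then has the form "while $R$ is non-empty, move a unit out of $R$ and run a body that never adds to $R$." By induction on the nesting depth, such loops terminate from any instruction and any register contents. This gives (P2). Properties (P1) and (P3) are immediate from the listing.

## Appendix B: Proofs

**Proof of Proposition 3.** Only reactions with at most one reactant can increase $\|X\|$. Their total rate is at most $C(1+\|X\|)$, and each adds at most $b$ molecules, for some $b\ge1$. The number of their firings is thus dominated by a pure birth process with rate $C(1+\|x\|+bn)$ in state $n$. At time $t$ this process is negative binomial, and so has an exponential tail. Leaving $\mathscr X_r$ requires more than $(r-\|x\|)/b$ firings. ∎

**Proof of Proposition 4.** For each reaction, let $N(s)$ count its firings while the machine runs, and let $\Lambda(s)$ be the compensator in clock time. The processes $\exp(N-(e-1)\Lambda)$ and $\exp(-N+(1-e^{-1})\Lambda)$ are non-negative local martingales. By the maximal inequality, there is a random $\Gamma\ge1$ with $\mathbb P^u(\Gamma>g)\le Ce^{-g}$ such that, for all reactions and all times before a possible explosion,
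$$\Lambda/2-\Gamma\le N\le2\Lambda+\Gamma.\tag{6}$$

*Upper bounds.* The production rate of $Z_1$ is at most $C$, and that of $Z_{i+1}$ is at most $CZ_i$. Induction and (6) give $Z_i(s)\le C(s+\Gamma)^i$. Additions to registers occur at rate at most $C$, so there are at most $C(s+\Gamma)$ units. Since $Z_2\ge1$, probes are emitted at rate at most $CZ_{12}$, and receipts at rate at most $C(s+\Gamma)Z_{16}$. The debris is therefore at most $C(s+\Gamma)^{18}$. All counts are bounded on bounded intervals, which excludes explosion in clock time.

*Lower bounds.* We show by induction that $Z_i(s)\ge c_is^i$ for $s\ge\max(u,C_i\Gamma)$. Each $Z_i$ is non-decreasing, so for $s\le2u$ we have $Z_i(s)\ge u^i\ge2^{-i}s^i$. For $s>2u$, integrate the production rate over $[s/2,s]$. This rate is at least $c$ for $Z_1$, and at least $c(Z_i-1)$ for $Z_{i+1}$. Using the induction hypothesis, (6) gives $Z_i(s)\ge cs^i-C\Gamma$. This is at least $cs^i/2$ once $C_i$ is large.

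Hence the state is regular for all $s\ge\max(u,C\Gamma)$, and the tail bound on $\Gamma$ concludes the proof. ∎

**Lemma 8.** *Consider a population of messengers up to a stopping time $\tau$ that is no later than the first "hit." Suppose that, before $\tau$, messengers are created at rate at least $a$, each is lost at rate at most $b$, and each causes a hit at rate at least $\mu$, where $0<\mu\le b$. Then, with time measured from the start,*
$$\mathbb E\tau\le\frac2b+\frac{4b}{a\mu}.$$

*Proof.* Let $m$ be the number of messengers and $\eta:=\mu/(2b)$. Set $h:=1+(1-\eta)^m$ before the first hit, and $h:=0$ afterwards. Before $\tau$, the drift of $h$ is at most
$$-a\eta(1-\eta)^m+b\eta m-\mu m=-a\eta(1-\eta)^m-b\eta m.$$
With $z:=\min(1,\eta m)$, this is at most $-a\eta(1-z)-bz\le-\min(a\eta,b)$. Since $0\le h\le2$, Dynkin's formula gives $\mathbb E\tau\le2/\min(a\eta,b)$. ∎

**Proof of Proposition 5.** Stop the process at the first irregular time after $v$. By Proposition 4, this affects an event of probability at most $Ce^{-cv}$. On any interval $[s,s+1]$ with $s\ge v$, the rates then have the orders listed in Section 3.4. We show that a step beginning at time $s\ge v$ fails with conditional probability $O(s^{-2})$. We may assume that $s$ is large.

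*Removal of debris.* Suppose that the leader enters a waiting state at time $w\ge s$. It stays there for a time $w^{-2}$, except with probability $O(w^{-2})$. Divide this period into three equal parts.

- No probes are created, and each is removed at rate at least $cw^6$. All are gone after the first part.
- From then on no units are captured, and each captured unit is delivered at rate at least $cw^3$. All are delivered after the second part.
- From then on no receipts are created, and each is lost at rate at least $cw^6$. All are gone after the third part.

By regularity and a union bound, these claims fail with probability at most $Cw^{18}e^{-cw}$. The next step therefore begins without debris, except with probability $O(s^{-2})$.

It remains to consider a step that begins without debris. Additions and coin tosses are then correct. So is a move from an empty register, since nothing can be captured and the leader must time out. Consider a move from a non-empty register.

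*The number of probes.* During $[s,s+1]$, the number of probes is dominated by an initially empty infinite-server queue with arrival rate $Cs^{10}$ and service rate $cs^6$. At each time, the queue length is Poisson with mean at most $Cs^4$. The expected number of arrivals that take it above $s^5$ is thus at most
$$Cs^{10}\,\mathbb P\big(\mathrm{Poisson}(Cs^4)\ge s^5-1\big)=O(s^{-2}).$$
We stop the process if this happens. The total capture rate is then at most $Cs^{-2}\cdot s^5\cdot s=Cs^4$.

*The first capture.* Apply Lemma 8 to the probes, with $a=cs^{10}$, $b=Cs^6$ and $\mu=cs^{-2}$. Stop also at a timeout or after time $1/4$. The expected duration is $O(s^{-2})$. Timeouts have bounded rate, so this and Markov's inequality show that a capture comes first, except with probability $O(s^{-2})$.

*The receipt.* From that capture, apply Lemma 8 to the receipts, with $a=cs^{14}$, $b=Cs^6$ and $\mu=cs^{-2}$. Stop also at a second capture, at the delivery of the unit, at a timeout, or after time $1/4$. The expected duration is $O(s^{-6})$. The three competing events have total rate at most $Cs^4$. Hence a receipt reaches the leader first, except with probability $O(s^{-2})$.

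*The remaining probes.* The leader is now waiting and emits nothing. At most $s^5$ probes remain. Each is lost at rate at least $cs^6$, and captures a unit at rate at most $Cs^{-1}$. A further capture before the debris is removed therefore has probability $O(s^5\cdot s^{-7})=O(s^{-2})$.

Outside these events, exactly one unit is moved and the leader takes the correct branch. Finally, steps begin at a bounded clock rate. The expected number of failed steps that begin after $v$ in the stopped process is thus at most $\int_v^\infty Cs^{-2}\,\mathrm ds=C/v$. ∎

**Proof of Proposition 6.** We work in real time. Without a leader, neither $Z_1$ nor the number of register units can increase. Hence $Z_2$ is dominated by a linear birth process. By induction, each later $Z_i$ is produced at a locally bounded rate, and so are the receipts and $D$. No other reaction increases the total count. The total count is therefore locally bounded, and the chain does not explode.

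Now let the machine accept at clock time $s$, in a regular state without debris. Put $\delta:=t/8$.

*Stopping the clock.* The molecule $H$ survives for time $\delta$ with a fixed positive probability. While it survives, $Z_1\le C_0s$ is constant and $Z_3\ge c_0s^3$. Thus $D$ dominates a Poisson process of rate $cs^3$. The probability that $H$ survives and $\int_0^\delta D<c's^3$ tends to zero as $s\to\infty$, for a suitable $c'>0$.

Let $\kappa$ and $\kappa'$ be the rate constants of the reactions that create and destroy $Z_2$. While $H$ survives,
$$Z_2(\tau)\exp\Big(-\kappa Z_1\tau+\kappa'\int_0^\tau D\Big)$$
is a non-negative local martingale. By Markov's inequality, the probability that $H$ survives, $\int_0^\delta D\ge c's^3$ and $Z_2(\delta)\ge1$ is at most $Cs^2e^{Cs-cs^3}$. So for large $s$, with probability bounded below, $H$ is present and $Z_2=0$ at time $\delta$.

The count $Z_2$ then stays zero. With a fixed positive probability, $H$ turns into $K$ within a further time $\delta$. After that, only the reactions in (5) can fire.

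*Erasing the state.* Let $Y$ be the number of molecules other than $K$, and put $V:=2Y+K$. Each reaction in (5) lowers $V$ by one, and $K\ge1$ always. For $V\ge2$, the total rate is at least $cK(Y+K-1)\ge cKV/4$. Consider the function
$$f:=1/K-V^{-1/4}\in[-1,1].$$
Its drift is at most
$$C-\frac{cY}{K+1}-cKV^{-1/4}.$$
If $K\ge V^{1/2}$, the last term is at most $-cV^{1/4}$. If $K<V^{1/2}$ and $V\ge4$, then $Y\ge V/4$ and the middle term is at most $-cV^{1/2}/8$.

By Dynkin's formula, there is therefore a $V_0$ such that the expected time to reach $\{V\le V_0\}$ is at most $\delta/2$, from any such state. That set is reached within time $\delta$ with probability at least $1/2$. It contains finitely many states, and from each of them the chain reaches $y$ within time $\delta$ with positive probability. The total time used is at most $4\delta=t/2$. ∎

**Proof of Proposition 7.** We begin with two observations.

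First, steps begin at a bounded clock rate. Under $\mathbb P^0$, step $k-1$ therefore begins before clock time $ck$ with probability at most $Ce^{-ck}$. By Proposition 5,
$$\mathbb P^0(\text{some step with index}\ge k-1\text{ fails})\le C/k.\tag{7}$$
The step that begins round $k$ has index at least $k$. Outside the event in (7), properties (P1) and (P3) thus show that from round $k$ onwards the machine follows the ideal run driven by the subsequent coin tosses. In particular, almost surely only finitely many steps fail, and by (P2) every round ends.

Second, for $u\ge2$ the starting state of $\mathbb P^u$ can be reached from $x_p$. Fire the first reaction in (3), and then use (4) to produce $Z_1,\dots,Z_{16}$ in that order. This path has $\ell\le17u^{16}$ jumps. Each has rate at least $c$, and the total rate along the path is at most $Cu^{32}$. Each jump is thus the next to occur, and occurs within time $t/(4\ell)$, with probability at least $u^{-C}$. Hence
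$$\mathbb P_{x_p}(\text{this state is reached by time }t/4)\ge\exp(-Cu^{17}).\tag{8}$$

*(i)* If the machine halts or is bypassed, Propositions 4 and 6 exclude explosion. If it runs forever, then $Z_2\ge c_0s^2$ eventually, so its infinitely many jumps take finite real time. Explosion therefore coincides almost surely with running forever.

If $\sum d_k=\infty$, every ideal run halts almost surely. By (7), the probability of running forever is at most $C/k$ for every $k$, and so is zero.

If $\sum d_k<\infty$, the ideal run from round 1 never halts with some probability $q>0$. Under $\mathbb P^u$ the first step begins without debris. By Proposition 5, the machine runs forever with probability at least $q-C/u$. Take $u$ large and use (8).

*(ii)* Freeze the chain when the pair $J,J'$ first holds $k$ units, counting captured ones. The frozen chain is non-explosive, because every round ends and there is no explosion after halting. Its transition probability from $x_p$ to $y$ is $A_k$. The two bounds in (1) for this chain are computable and converge to each other.

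*(iii)* The difference $\alpha-A_k$ is the probability that the machine accepts in some round $\ge k$ and $X(t)=y$. The upper bound follows from (7).

For the lower bound, suppose that $a_k>0$. By Propositions 4 and 5, the following event has $\mathbb P^u$-probability at least $a_k-C/u$: no step fails, the state is always regular, and the machine accepts in some round $\ge k$. On this event, acceptance takes real time at most
$$\int_u^\infty\frac{\mathrm ds}{c_0s^2}=\frac1{c_0u}.$$
Choose an integer $u\le C'/a_k$ such that $u\ge\max(2,s_1)$, $1/(c_0u)\le t/4$ and $C/u\le a_k/2$. By (8), Proposition 6 and the strong Markov property,
$$\alpha-A_k\ge\exp(-Cu^{17})\cdot\frac{a_k}2\cdot c\ge\exp(-C''a_k^{-17}).\qquad∎$$

**Proof of Theorem 1.** We use the network of Sections 3.2–3.5. In each part it remains to choose the Turing machine $p$.

*(a)* Compute an increasing sequence $r_j$ with $\epsilon_{r_j}\le\exp(-2^{j^2})$. Let the machine issue $(\mathrm{accept},1)$ at steps $k_1<k_2<\cdots$ with $k_j\ge r_j$. Then $\sum d_k=\infty$, so the chain is non-explosive for every $\theta$.

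A path that begins round $r+1$ has left $\mathscr X_r$. For $k_j\le r<k_{j+1}$, we have $a_{r+1}\ge\rho(1-\rho)^j$. By Proposition 7(iii), for large $j$,
$$M-M_r\ge\alpha-A_{r+1}\ge\exp\big(-C\rho^{-17}(1-\rho)^{-17j}\big)\ge\exp(-2^{j^2})\ge\epsilon_r.$$

*(b)* Fix a computable list of triples $(e,\theta,t)$, where $e$ indexes a randomized Turing machine and $\theta$ and $t>0$ are rational. Let every triple appear infinitely often. By the recursion theorem, our machine may use its own index $p$. In stage $j$, it treats the $j$-th triple as follows.

1. Compute $\rho=\rho(\theta)$, and the probability $q>0$ that the ideal run survives all orders issued so far. Choose $n\ge j$ such that $\delta:=2^{-n}$ satisfies $10\delta\le\exp(-j(q\rho)^{-17})$.
2. Choose $k\ge j/\delta$ larger than the step numbers of all earlier orders. These numbers can be found by self-simulation. Compute a rational $\hat A$ within $\delta$ of $A_k$, using Proposition 7(ii).
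3. Run machine $e$ on input $n$ for $T(n)$ steps, on all strings of random bits, counting a missing output as zero. Compute a median $\beta$ of its output.
4. Wait for $k$ steps. If $\beta\le\hat A+5\delta$, issue $(\mathrm{accept},1)$ once. Otherwise issue $(\mathrm{reject},1)$ a number $\ell\ge1$ of times, where $(1-\rho)^\ell\le\delta$.

Proposition 7(ii) holds for every $p$, so each stage terminates. Each stage also issues an order with parameter 1. The chain is therefore non-explosive for every $\theta$.

Fix a triple, and consider a stage that treats it with $j$ at least the constant $C$ in Proposition 7(iii). If this stage accepts, then $a_k\ge q\rho$, and so
$$\alpha\ge A_k+10\delta\ge\hat A+9\delta\ge\beta+4\delta.$$
If it rejects, then $b_k\le\delta$ and $C/k\le\delta$, and so
$$\alpha\le A_k+2\delta\le\hat A+3\delta<\beta-2\delta.$$
In both cases $|\alpha-\beta|>\delta$. But if machine $e$ were within $\delta$ of $\alpha$ with probability at least $2/3$, its median would be too. Machine $e$ thus fails for arbitrarily large $n$, and $e$ was arbitrary.

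*(c)* Let the machine run all Turing machines $e=1,2,\dots$ in parallel, and issue $(\mathrm{accept},e)$ when it sees machine $e$ halt. Fix a positive rational $q\le\prod_{e\ge1}(1-\rho^e)$. If the order for $e$ is issued at a step $\ge k$, then $a_k\ge q\rho^e$.

Given access to $\alpha$ and an integer upper bound $C$ for the constant in Proposition 7(iii), search for a $k$ with
$$\alpha-A_k<\exp\big(-C(q\rho^e)^{-17}\big).$$
The search ends because $A_k\uparrow\alpha$. Machine $e$ halts if and only if its order is issued before step $k$. Hence $\alpha$ computes the halting problem. Conversely, the halting problem computes $\alpha$, which is the limit of a computable increasing sequence.

*(d)* The chain is non-explosive if and only if, for all positive integers $t$ and $m$, there is an $r$ with $e_r<1/m$. Each $e_r$ is a computable real, so this condition is $\Pi_2$.

For hardness, take a Turing machine $e$. Let $p(e)$ enumerate its domain, and issue $(\mathrm{reject},1)$ for each new element. By Proposition 7(i), the chain is non-explosive from $x_{p(e)}$ if and only if that domain is infinite. ∎

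**Proof of Corollary 2.** We may assume that $T$ is non-decreasing. Apply Theorem 1(b) with $T'(n):=2^{T(2n)+n^2}$.

*(i)* Suppose that such an estimator exists. Average $C4^n$ independent copies, each computed to $n+2$ digits. By the inequalities of Chebyshev and Markov, this gives $\alpha$ within $2^{-n}$, in time $2^{O(n)}$, with probability at least $2/3$. Then $\alpha$ is $T'$-computable, a contradiction. An exact sampler with finite expected time would provide such an estimator, namely $\mathbf 1\{X(t)=y\}$.

*(ii)* The holding time at $x_p$ is exponential with rate one, independently of which reaction in (3) fires. The likelihood is therefore
$$L(\lambda)=\lambda\alpha'+(1-\lambda)\alpha'',$$
where $\alpha'$ and $\alpha''$ do not depend on $\lambda$. The bypass $I\to K$ leads to a finite chain. Hence $\alpha''$ is positive, and can be computed to $n$ digits in time polynomial in $n$. The posterior mean $\bar\lambda$ satisfies
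$$\bar\lambda=\frac{2\alpha'+\alpha''}{3(\alpha'+\alpha'')},\qquad L(1/2)=\frac{\alpha''}{4-6\bar\lambda}.$$
For large $n$, approximations to $\bar\lambda$ and $\alpha''$ within $2^{-2n}$ thus give $L(1/2)$ within $2^{-n}$. If $\bar\lambda$ were $T$-computable, $L(1/2)$ would be $T'$-computable. This contradicts Theorem 1(b), because $L(1/2)$ is a transition probability at rational rate constants. ∎
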